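\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\proof}{\noindent\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\bbb}{{\mathbb{B}}}
\newcommand{\zz}{{\mathbb{Z}}}

\begin{document}
\sloppy
\title{{\bf Enforcing uniqueness in quadratic and hyperbolic\\0-1 programming problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal solution of a 0-1 program in $n$ variables can be made unique by a linear
tie-breaking function. Exponentially large weights always succeed, and random weights of size $W$
fail with probability at most $n/W$. We show that for quadratic and hyperbolic programs both
methods are essentially best possible, even among algorithms that inspect the instance.
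Polynomially bounded weights can be found in deterministic polynomial time if and only if P$=$NP.
Under the Exponential Time Hypothesis, such algorithms need weights of size $2^{\Omega(n)}$.
For polynomially bounded $W\ge n$, the failure probability $n/W$ cannot be improved by more than a
factor $O(\log^2n)$ unless NP$=$RP. Finally, unless NP$\,\subseteq\,$P/poly, ties cannot be broken
deterministically by any efficiently computable function with polynomially many values.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Write $\bbb=\{0,1\}$. A symmetric integer matrix $A$ defines the quadratic 0-1 program
\begin{equation}
\label{eq:qua}
\min_{x\in\bbb^n}~~ x^TAx,
\end{equation}
and integers $a_0,\ldots,a_n,b_0,\ldots,b_n$ define the hyperbolic 0-1 program
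\begin{equation}
\label{eq:hyp}
\max_{x\in\bbb^n}~~ \frac{a_0+\sum_{i=1}^na_ix_i}{b_0+\sum_{i=1}^nb_ix_i},
\end{equation}
where the denominator is assumed to have no zero in $\bbb^n$.
Both problems are NP-hard; see Boros \& Hammer \cite{BH}.
Deineko, Klinz \& Woeginger \cite{DKW} proved that \emph{recognizing} the instances with a unique
optimal solution is $\Delta_2$P-complete in both cases, and also for products of two linear
functions. We ask how hard it is to \emph{enforce} uniqueness without introducing huge numbers.

\paragraph{Breaking ties.}
A vector $w\in\zz^n$ \emph{isolates} a non-empty set $S\subseteq\bbb^n$ if $w^Tx$ has exactly one
minimizer in $S$. A \emph{tie-breaker with weight bound $W(n)$} is an algorithm that reads an
instance with $n$ variables and returns a vector $w$ with $|w_i|\le W(n)$ that isolates the set of
optimal solutions. For (\ref{eq:qua}) this says that the perturbed matrix
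$(nW+1)A+\mathrm{diag}(w)$ has a unique minimizer, which then is also optimal for $A$.

There are two classical recipes. The lexicographic weights $w_i=2^{i-1}$ always work, but have up
to $n$ bits. Random weights from $\{1,\ldots,W\}$ fail with probability at most $n/W$, by the
Isolation Lemma of Mulmuley, Vazirani \& Vazirani \cite{MVV}. A failure is hard to detect: already
for $w=0$ this is the problem of \cite{DKW}. Neither recipe looks at the instance, and one might
hope to do much better by looking. Indeed, every instance admits isolating weights $\pm1$, namely
$w_i=1-2x^*_i$ for an optimal solution $x^*$.

\paragraph{Known limits of isolation.}
Lower bounds for weights that are chosen without seeing the instance were given by Chari, Rohatgi
\& Srinivasan \cite{CRS}, Agrawal, Gurjar \& Thierauf \cite{AGT}, and Nederlof \& al \cite{NPSW}.
Faber \& Harris \cite{FH} determine the worst case for uniformly random weights. These results do
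not apply to algorithms that read the instance. For such algorithms, Arvind \& Mukhopadhyay
\cite{AM} show that derandomizing the Isolation Lemma would imply circuit lower bounds. Since those
bounds are believed to hold, this gives no evidence against the existence of good tie-breakers.

The closest work concerns \emph{pruning}, where a Boolean circuit is to be transformed into one
that accepts exactly one of its satisfying assignments. Valiant \& Vazirani \cite{VV} achieve this
with probability $\Omega(1/n)$. Dell, Kabanets, van Melkebeek \& Watanabe \cite{DKMW} showed that
success probability above $2/3$ implies NP$\,\subseteq\,$P/poly. Ben Daniel recently lowered this
threshold to an inverse logarithm \cite{BD1}, and to $n^{-\delta}$ for any $\delta<1$ when the
pruning is done by linear equations modulo~2 \cite{BD2}. Tie-breaking is a much weaker task, as
the algorithm need not know the minimum weight. Guessing that weight gives a pruning procedure with
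success probability $1/(nW+1)$, which is no better than \cite{VV}. Hence these theorems do not
exclude any tie-breaker.

\paragraph{Our results.}
We consider four classes of instances:
\begin{itemize}
\itemsep0pt
\item[(a)] quadratic programs whose matrix entries have absolute value at most $n^7$;
\item[(b)] minimization of a product $(a_0+\sum a_ix_i)(b_0+\sum b_ix_i)$ with integer coefficients;
\item[(c)] hyperbolic programs;
\item[(d)] quadratic programs with matrix entries in $\{-1,0,1\}$.
\end{itemize}
For each class, a deterministic polynomial time tie-breaker with polynomial weights exists if and
only if P$=$NP. For (a)--(c), the Exponential Time Hypothesis even forces weights with $\Omega(n)$
bits, so that the lexicographic weights have optimal length up to a constant factor
(Theorem~\ref{th:det}). For the same three classes and polynomially bounded $W\ge n$, randomized
polynomial time algorithms must fail with probability $\Omega(n/(W\log^2n))$ unless NP$=$RP
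(Theorem~\ref{th:rand}). Finally, for all four classes, deterministic tie-breaking by an arbitrary
circuit with polynomially many output values implies NP$\,\subseteq\,$P/poly
(Theorem~\ref{th:nonlin}). This covers small perturbations of the entire matrix $A$, and it extends
the deterministic case of \cite{DKMW} from two values to polynomially many.

Section~\ref{sec:prel} collects our tools. Linear tie-breakers are treated in
Section~\ref{sec:lin}, and non-linear ones in Section~\ref{sec:nonlin}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Technical preliminaries}
\label{sec:prel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Logarithms are binary. The class RP consists of the problems solvable in randomized polynomial time
with one-sided error, and P/poly of those with circuits of polynomial size. By Impagliazzo, Paturi
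\& Zane \cite{IPZ}, the Exponential Time Hypothesis (ETH) is equivalent to the existence of an
$\varepsilon>0$ such that 3-SAT with $s$ clauses has no deterministic $O(2^{\varepsilon s})$ time
algorithm.

\begin{proposition}
\label{pr:MVV}
(Mulmuley, Vazirani \& Vazirani \cite{MVV})\\
Every non-empty $S\subseteq\bbb^n$ is isolated by a uniformly random $w\in\{1,\ldots,W\}^n$ with
probability at least $1-n/W$.
\qed
\end{proposition}

A \emph{system} is a set $Hx=h$ of linear equations with integer coefficients in $n$ variables, and
its \emph{solutions} are those in $\bbb^n$. It is \emph{small} if all entries of $H$ have absolute
value at most $2n^2$. We tacitly normalize small systems to have at most $n$ equations and
right-hand sides of absolute value at most $2n^3$. To this end we delete dependent equations, and we
replace the system by $0=1$ if it is inconsistent over the rationals or has a larger right-hand
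side. To \emph{pad} a system means to add variables that are fixed to~$0$.

The first lemma allows us to work with systems throughout. As in \cite{BH,DKW}, the hyperbolic
encoding uses a denominator that changes its sign.

\begin{lemma}
\label{le:encode}
Given a small system $\Phi$ with $n\ge12$ variables, one can compute in polynomial time an instance
of each of the classes (a)--(d), such that the following holds if $\Phi$ is solvable.
For (a)--(c), the instance has $n$ variables and its optimal solutions are the solutions of $\Phi$.
For (d), its optimal solutions are the images of the solutions of $\Phi$ under an explicit
injective map whose coordinates have the form $x_i$ or $1-x_i$.
\end{lemma}
\proof
For (a) take $A=H^TH-2\,\mathrm{diag}(H^Th)$. On $\bbb^n$ we have $x^TAx=\|Hx-h\|^2-\|h\|^2$, and
the entries of $A$ are bounded by $12n^6\le n^7$.

Next let $e_j(x)$ be the $j$th coordinate of $Hx-h$, and put $e(x)=\sum_j(4n^3+1)^{j-1}e_j(x)$.
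Since $|e_j(x)|\le4n^3$, we have $e(x)=0$ exactly for the solutions of $\Phi$. For (b) we minimize
$e(x)\cdot e(x)$. For (c) we maximize $1/(1+2e(x))$, which equals $1$ if $e(x)=0$ and is at most
$1/3$ otherwise.

For (d) start from the matrix $A$ above and let $R=1+\sum_{i,j}|A_{ij}|$. Replace $x_i$ by two
groups $U_i$ and $V_i$ of $R$ variables each, with sums $p_i$ and $q_i$. The form
$-\sum_i(p_i-q_i)^2$ has a matrix with entries in $\{-1,0,1\}$. Its minimizers are the encodings of
the vectors $x\in\bbb^n$, in which all variables of $U_i$ equal $x_i$ and all variables of $V_i$
equal $1-x_i$. Any other vector is worse by at least $2R-1$. Now for $i<j$ set $|A_{ij}|$ entries of
the block $U_i\times U_j$, and their mirror images, to the sign of $A_{ij}$. Also raise $|A_{ii}|$
diagonal entries from $-1$ to $0$, within $U_i$ if $A_{ii}>0$ and within $V_i$ if $A_{ii}<0$. In
total $R-1$ entries change by one, so all minimizers are still encodings. On the encoding of $x$,
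the new form equals $x^TAx$ plus a constant.
\qed

\bigskip
Thus a tie-breaker for (a), (b) or (c) yields a tie-breaker for small systems with the same weight
bound and the same failure probability. A tie-breaker for (d) with polynomial weights yields one for
small systems with polynomial weights: give $x_i$ the total weight of $U_i$ minus that of $V_i$. On
unsolvable systems these algorithms still obey their time and weight bounds.

The next lemma performs arithmetic in small systems with few additional variables.

\begin{lemma}
\label{le:arith}
(i) Consider an equation $\sum_{i=1}^Na_ix_i=t$ with $N\ge2$ and $|t|+\sum|a_i|<2^B$. In polynomial
time it can be replaced by a small system with at most $B$ new variables, such that every solution
of the equation has exactly one extension to a solution of the system, and no other vector has any.

(ii) Let $E(x)$ be an affine function with non-negative integer coefficients whose values on 0-1
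vectors are less than $2^B$, and let $2\le P<2^B$. In polynomial time one can build a small system
with $O(B)$ new variables in which every $x$ has exactly one extension. This extension contains the
binary digits of the quotient and the remainder of $E(x)$ divided by $P$.
\end{lemma}
\proof
(i) After substituting $1-x_i$ for some variables we may assume that all $a_i\ge0$; still
$|t|<2^B$. If $t<0$ we return $0=1$. Otherwise let $d=\lceil\log N\rceil$, $D=2^d$ and
$J=\lceil B/d\rceil$, and let $a_{ij}$ and $t_j$ be the digits of $a_i$ and $t$ in base $D$. We use
the equations
\[
\sum_{i=1}^Na_{ij}x_i+c_j~=~t_j+D\,c_{j+1}\qquad\mbox{for $j=0,\ldots,J-1$,}
\]
where $c_0=c_J=0$ and every other $c_j$ is written in binary with $d$ new variables. There are
$(J-1)d<B$ new variables, and all coefficients are at most $D^2/2<2N^2$ in absolute value. Summing
the equations with multipliers $D^j$ gives the original equation. Conversely, if $x$ solves the
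original equation, then the $c_j$ are forced to be the carries of the addition in base $D$. These
lie in $\{0,\ldots,N-1\}$, and the last carry vanishes since $t<D^J$.

(ii) Introduce $B$-bit numbers $q,\rho,\rho'$, and apply (i) to $E(x)=Pq+\rho$ and
$\rho+\rho'=P-1$.
\qed

\bigskip
We say that $z\in\bbb^\ell$ lies \emph{between} two vectors of $\bbb^\ell$ if it agrees with them in
all coordinates in which they agree with each other. Codes in which no word lies between two others
are known as separating codes; see Friedman, Graham \& Ullman \cite{FGU}. We need such a code that is
the solution set of a small system and has constant rate, with all auxiliary variables counted.

\begin{lemma}
\label{le:code}
For $k\ge1$ one can construct in time $2^{O(k)}$ a small system $G_k$ with $\ell=O(k)$ variables and
exactly $2^k$ solutions $g(0),\ldots,g(2^k-1)$, with the following properties. The vector $g(u)$
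starts with the $k$ binary digits of $u$. If $g(x)$ lies between $g(u)$ and $g(v)$, then
$x\in\{u,v\}$.
\end{lemma}
\proof
Let $\lambda=54k$ and take a prime $P$ with $2^{\lambda-1}<P<2^\lambda$. For
$\alpha,\beta\in\zz_P$ let $c(u)\in\bbb^\lambda$ be the binary expansion of
$(\alpha u+\beta)\bmod P$. If $\alpha,\beta$ are random and $0\le u<v<2^k$, then $(c(u),c(v))$ takes
each value with probability at most $P^{-2}\le4\cdot2^{-2\lambda}$. Comparing with two uniformly
random strings and using Hoeffding's inequality, we see that the Hamming distance $d(u,v)$ of $c(u)$
and $c(v)$ violates
\begin{equation}
\label{eq:dist}
\lambda/3~<~d(u,v)~<~2\lambda/3
\end{equation}
with probability at most $4\cdot2e^{-\lambda/18}=8e^{-3k}$. There are fewer than $4^k/2$ pairs, and
$4(4/e^3)^k<1$. Hence exhaustive search finds $\alpha,\beta$ for which all pairs satisfy
(\ref{eq:dist}).

Let $G_k$ consist of the $k$ digits of a number $u$ together with the system of
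Lemma~\ref{le:arith}(ii) that divides $\alpha u+\beta$ by $P$. Then $g(u)$ contains $c(u)$. Suppose
that $g(x)$ lies between $g(u)$ and $g(v)$. If $u=v$ then $x=u$. Otherwise
$d(u,v)=d(u,x)+d(x,v)$, which by (\ref{eq:dist}) forces $x\in\{u,v\}$.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness of linear tie-breaking}
\label{sec:lin}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Suppose that a system has a single unknown solution, and that we hold a list of candidates for a
prefix of this solution. We attach a free choice between two code words, where the true prefix
determines which two words are on offer. A small weight vector cannot distinguish all pairs of code
words, so some candidates would lead to a tie. If the vector is isolating, these candidates are
wrong.

Searching through a list of prefixes that is kept short by exclusions is a technique of Ogiwara \&
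Watanabe \cite{OW}. Sivakumar \cite{Siv} recovers a unique solution from excluded hash values in
his work on membership comparable sets. The following lemma extracts such exclusions from a
tie-breaker.

\begin{lemma}
\label{le:main}
There is an absolute constant $C\ge2$ with the following property. Let $\Phi$ be a small system with
$r$ variables, let $m\ge1$, let $Q\ge\max\{r,m\}$ be a prime, and let $L\subseteq\bbb^i$ be a set of
$M=64Q^8$ strings of some length $i\le r$. In time $Q^{O(1)}$ one can construct a small system
$\Psi$ with at most $r+Cm\log Q$ variables, which is solvable if $\Phi$ is.

Moreover, let $W\ge1$ satisfy $CW\log Q\le Q$. From any integer weight vector $w$ for $\Psi$ with
entries in $[-W,W]$ one can compute in time $Q^{O(1)}$ a set $L(w)\subseteq L$ such that:
\begin{itemize}
\itemsep0pt
\item[(i)] $|L(w)|\ge M\cdot\min\{1/4,~m/(CW\log Q)\}$.
\item[(ii)] If $\Phi$ has exactly one solution, and its prefix of length $i$ lies in $L(w)$, then
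$w$ does not isolate the solution set of $\Psi$.
\end{itemize}
If $\Phi$ has exactly one solution, then $\Psi$ has at most $2^m$ solutions.
\end{lemma}
\proof
\emph{The hash function.}
We use standard hashing \cite{CW,FKS}. Identify a string $y_1\ldots y_i$ with the integer
$p=\sum_{a=1}^i2^{a-1}y_a$. The product of the positive differences of elements of $L$ is less than
$2^{rM^2}$. Hence one of the first $rM^2$ primes above $M$ divides none of these differences. Call it
$P$; by Chebyshev's prime number estimates, $P\le Q^{O(1)}$. Put $R=Q^4$, so that $M=64R^2$, and for
$\alpha,\beta\in\zz_P$ define
\[
\sigma(p)~=~((\alpha p+\beta)\bmod P)\bmod R.
\]
For random $\alpha,\beta$ the values $\sigma(p)$ with $p\in L$ are pairwise independent. Each equals
a given residue with a probability that differs from $1/R$ by at most $1/P\le1/(4R)$. The number of
$p\in L$ with this residue therefore has mean at least $3M/(4R)$ and variance at most $2M/R$. By
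Chebyshev's inequality it is less than $M/(2R)$ with probability at most $32R/M=1/(2R)$. So
exhaustive search finds $\alpha,\beta$ such that
\begin{equation}
\label{eq:bal}
\mbox{every residue modulo $R$ equals $\sigma(p)$ for at least $M/(2R)$ strings $p\in L$.}
\end{equation}
Let $\sigma_1,\ldots,\sigma_4$ be the digits of a residue $\sigma$ in base $Q$. For $j=1,\ldots,m$
put
\[
u_j=(\sigma_1+j\sigma_2)\bmod Q,\qquad v_j=(\sigma_3+j\sigma_4)\bmod Q.
\]
If $\sigma$ is uniformly distributed, then the $m$ pairs $(u_j,v_j)$ are uniform in $\zz_Q^2$, and
they are pairwise independent because $Q$ is prime and $m\le Q$.

\emph{The system $\Psi$.}
Let $k=\lceil\log Q\rceil$, and take $G_k$ and $\ell$ from Lemma~\ref{le:code}. We start from $\Phi$
with its variables $y$, and let $p$ be the prefix of $y$ of length $i$. By
Lemma~\ref{le:arith}(ii) we divide $\beta+\sum_{a=1}^i(\alpha2^{a-1}\bmod P)\,y_a$ by $P$. Four
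divisions by $Q$ then produce the digits of $\sigma(p)$, and $2m$ further divisions produce all $u_j$
and $v_j$. Each division costs $O(\log Q)$ variables. For every $j$ we add two copies of $G_k$ and
equate their first $k$ variables to the digits of $u_j$ and $v_j$, so that these copies hold
$g(u_j)$ and $g(v_j)$. Up to this point, every solution $y$ of $\Phi$ has exactly one extension.

Finally, for every $j$ we add a third copy of $G_k$ on variables $z_j\in\bbb^\ell$, further
variables $z'_j\in\bbb^\ell$, and the $\ell$ equations
\begin{equation}
\label{eq:swap}
z_j+z'_j~=~g(u_j)+g(v_j).
\end{equation}
The resulting system $\Psi$ is small and has $r+O(m\log Q)$ variables. By (\ref{eq:swap}) the code
word $z_j$ lies between $g(u_j)$ and $g(v_j)$. By Lemma~\ref{le:code}, the possible values of
$(z_j,z'_j)$ are therefore exactly $(g(u_j),g(v_j))$ and $(g(v_j),g(u_j))$, and they can be chosen
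independently for all $j$. So every solution of $\Phi$ has at least one and at most $2^m$
extensions.

\emph{The set $L(w)$.}
Let $w^{(j)}$ and $w'^{(j)}$ be the parts of $w$ that belong to $z_j$ and $z'_j$, and define
\[
\chi_j(u)~=~\big(w^{(j)}-w'^{(j)}\big)^Tg(u)\qquad\mbox{for $0\le u<Q$.}
\]
Call a residue $\sigma$ \emph{tied at $j$} if $u_j\ne v_j$ and $\chi_j(u_j)=\chi_j(v_j)$. Let $L(w)$
consist of those $p\in L$ for which $\sigma(p)$ is tied at some $j$.

Exchanging $z_j$ and $z'_j$ in a solution of $\Psi$ changes its weight by
$\pm(\chi_j(u_j)-\chi_j(v_j))$. Under the hypothesis of (ii), all solutions of $\Psi$ have the same
residue, which is tied at some $j$. The exchange at $j$ then turns every solution into a different
solution of equal weight. This proves (ii).

For (i), note that $\chi_j$ takes at most $K=2W\ell+1$ values. As $\ell=O(\log Q)$, we may choose $C$
so that $8K\le CW\log Q\le Q$. By the Cauchy--Schwarz inequality, a uniformly random residue is tied
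at $j$ with probability at least $1/K-1/Q\ge1/(2K)$. The number $X$ of indices at which it is tied
thus has mean $\mu\ge m/(2K)$, and pairwise independence gives $E[X^2]\le\mu+\mu^2$. Hence
\[
\Pr[X>0]~\ge~\frac{\mu^2}{E[X^2]}~\ge~\frac{\mu}{1+\mu}~\ge~\frac12\min\{1,\mu\}.
\]
Together with (\ref{eq:bal}) this yields $|L(w)|\ge M\cdot\min\{1/4,\,m/(8K)\}$, which proves (i).
\qed

\bigskip
We will apply the lemma within the following \emph{prefix search} for a system $\Phi$ with $r$
variables. Start with the list that contains only the empty string. For $i=1,\ldots,r$ replace every
string by its two extensions of length $i$. Then, as long as the list has at least $M$ strings,
perform a \emph{round}: select a set $L$ of $M$ strings and delete at least one of them, by a rule
to be specified. At the end, test whether one of the remaining strings solves $\Phi$. The list
always has fewer than $2M$ strings, and there are at most $rM$ rounds. The search never reports a
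false solution, and it finds a solution if none of its prefixes is deleted.

A 3-SAT formula with $s$ clauses is translated into a small system $\Phi_0$ as follows. Each clause
becomes an equation saying that the sum of its three literals is $1+z+z'$, with two new variables
$z,z'$. After padding, $\Phi_0$ has $5s$ variables, and it is solvable if and only if the formula is
satisfiable. For a weight vector $w$ and an integer $t$, let $\Phi_{w,t}$ be the small system that
results from adding the equation $w^Ty=t$ to $\Phi_0$ by Lemma~\ref{le:arith}(i). If $\Phi_0$ is
unsolvable, then so is every $\Phi_{w,t}$. If $w$ isolates the solutions of $\Phi_0$, then
$\Phi_{w,t}$ has exactly one solution for some $t$ with $|t|\le\sum|w_i|$. For the rest of this
section we put $r=10s$ and $n=20s$, and we assume that $s$ is sufficiently large.

\bigskip
Consider first a deterministic tie-breaker $T$ for small systems. Let $b$ be an integer with
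$\log n\le b\le s/C$, such that the weights and the running time of $T$ are at most $2^b$ on systems
with $5s$ or $n$ variables. We claim that the formula can be decided in time $2^{O(b)}$, with an
absolute constant in the exponent.

We use $T$ twice: first to create a unique solution, and then to find it. Compute $w=T(\Phi_0)$ and
consider all $t$ with $|t|\le5s2^b$. Since $|t|+\sum|w_i|\le10s2^b<2^{2b}$, each system $\Phi_{w,t}$
has at most $5s+2b\le r$ variables, and we pad it to exactly $r$. Fix $m=1$, $W=2^b$, and a prime $Q$
with $2^{3b}\le Q\le2^{3b+1}$. Then $Q\ge r$, and $CW\log Q\le Q$, and $C\log Q\le4Cb\le r$.

Now run the prefix search for every $\Phi_{w,t}$. In each round, construct $\Psi$ by
Lemma~\ref{le:main}, pad it to $n$ variables, and delete the set $L(T(\Psi))$; the weights of the
padding variables are ignored. By (i) this set is not empty. If $\Phi_{w,t}$ has exactly one
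solution, then by (ii) no prefix of this solution is ever deleted. Hence one of the searches succeeds
if and only if the formula is satisfiable. The total time is $2^{O(b)}$, as claimed.

If $T$ has polynomial weights and polynomial running time, we may take $b=O(\log s)$ and obtain
P$=$NP. If $T$ has weight bound $2^{\delta N}$ and running time $2^{\delta N}N^{O(1)}$ on systems
with $N$ variables, we take $b=\lceil40\delta s\rceil$. For small $\delta$ this satisfies $b\le s/C$,
and 3-SAT is solved in time $2^{O(\delta s)}$. Conversely, if P$=$NP, then an optimal solution $x^*$
of any of our programs can be computed in polynomial time, and the weights $w_i=1-2x_i^*$ isolate
it. With Lemma~\ref{le:encode} we arrive at our main theorem.

\begin{theorem}
\label{th:det}
Each of the classes (a)--(d) has a deterministic polynomial time tie-breaker with a polynomial weight
bound if and only if P$=$NP. Under ETH there is a $\delta>0$ such that none of the classes (a)--(c)
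has a deterministic tie-breaker with weight bound $2^{\delta n}$, even if its running time may be
$2^{\delta n}$ times a polynomial in the input length.
\qed
\end{theorem}

The argument also applies to an algorithm that returns a list $w^1,\ldots,w^q$ of vectors with
entries in $[-W,W]$, of which at least one is isolating. For $\Phi_0$ we try all vectors of the list.
In the rounds we use the single vector $\sum_{a=1}^q(nW+1)^{a-1}w^a$, whose entries are less than
$(nW+1)^q$ in absolute value. It gives different weights to two points of $\bbb^n$ whenever some
$w^a$ does. This suffices, since for $m=1$ and a uniquely solvable $\Phi$ the system $\Psi$ has at
most two solutions. So we only need to ensure in addition that $b\ge q\log(nW+1)$.

\begin{corollary}
\label{co:list}
Suppose that for one of the classes (a)--(c) a deterministic polynomial time algorithm returns $q(n)$
polynomially bounded weight vectors, at least one of which isolates the optimal solutions. If
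$q(n)=O(1)$, then P$=$NP. If $q(n)=o(n/\log n)$, then ETH fails.
\qed
\end{corollary}

\bigskip
We turn to randomized algorithms. These must always respect the weight bound, and they \emph{fail} if
their vector is not isolating. Fix an integer $c\ge1$ and put $\gamma=1/(8C^2(c+2)^2)$. Let $T$ be a
randomized polynomial time algorithm for small systems with a weight bound $W=W(n)$ between $n$ and
$n^c$. Suppose that for all large $n$ it fails on every solvable system with $n$ variables with
probability at most $\gamma n/(W\log^2n)$.

Given a formula, we use Proposition~\ref{pr:MVV} to choose a vector $w$ with entries $O(s)$ that
isolates the solutions of $\Phi_0$, if there are any, with probability at least $1/2$. We run the
prefix search for all the polynomially many systems $\Phi_{w,t}$ with $|t|\le\sum|w_i|$, padded to
$r$ variables. This time $Q$ is a prime with $n^{c+1}\le Q\le2n^{c+1}$, and
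$m=\lfloor r/(C\log Q)\rfloor$. Then $CW\log Q\le Q$, and $\Psi$ can be padded to $n$ variables.
Since $m\ge n/(4C\log Q)$ and $\log Q\le(c+2)\log n$, we have
\[
\eta~:=~\frac{m}{CW\log Q}~\ge~\frac{2\gamma n}{W\log^2n}.
\]
For large $n$ also $n^{-c}\le\eta\le1/4$.

In each round we run $T$ independently $\tau=n^{2c+1}$ times on the same system $\Psi$.
Lemma~\ref{le:main} turns the outputs into $\tau$ subsets of $L$, and we delete one string that lies
in the largest number of these subsets. By (i) this number is at least $\eta\tau$. Now suppose that
the searched system has exactly one solution, whose prefix belongs to $L$. By (ii) the prefix lies in
each subset with probability at most $\eta/2$. By Hoeffding's inequality it is deleted with
probability at most $e^{-\eta^2\tau/2}\le e^{-n/2}$. As the number of rounds is polynomial, a
satisfiable formula is recognized with probability at least $1/2-o(1)$. An unsatisfiable formula is
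never accepted. Hence 3-SAT lies in RP, and we have proved the following.

\begin{theorem}
\label{th:rand}
Assume NP$\,\ne\,$RP. For every integer $c\ge1$ there is a $\gamma>0$ such that the following holds
for each of the classes (a)--(c). Every randomized polynomial time algorithm with a weight bound
$n\le W(n)\le n^c$ fails, for infinitely many $n$, on some instance with $n$ variables with
probability greater than $\gamma n/(W(n)\log^2n)$.
\qed
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness of non-linear tie-breaking}
\label{sec:nonlin}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A \emph{general tie-breaker} is a deterministic polynomial time algorithm that returns a Boolean
circuit for a function $\varphi:\bbb^n\to\{1,\ldots,K(n)\}$ with exactly one minimizer among the
optimal solutions. Here $K$ is an arbitrary polynomial. Lemma~\ref{le:main} is of no use for such
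functions, because it relies on the weight of the unknown solution cancelling out. Instead we
combine several systems into one, and supply the solutions that we need as advice. This strategy
comes from \cite{DKMW}, and the idea of letting a tag switch the individual blocks on and off is used
in \cite{BD1}. Our tags will be the words of the separating code, so that any two of them can be
made the only feasible ones.

By Lemma~\ref{le:encode}, a general tie-breaker for one of the classes (a)--(d) yields a general
tie-breaker $T$ for small systems. Fix a large $r$. Let $\mathcal{Y}$ and $\mathcal{N}$ be the sets of
normalized small systems with $r$ variables that have exactly one solution and no solution,
respectively. We will separate them by a circuit of polynomial size.

Put $n=r^2$, $K=K(n)$ and $k=\lceil\log(2K)\rceil$, and take the system $G_k$ with its
$\ell=O(\log r)$ variables $z$. Define $c_e=z_e$ and $c_{\ell+e}=1-z_e$ for $e=1,\ldots,\ell$. Let
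$F_u\subseteq\{1,\ldots,2\ell\}$ be the set of indices $e$ for which $z=g(u)$ gives $c_e=1$. The
inclusion $F_x\subseteq F_u\cup F_v$ says that $g(x)$ lies between $g(u)$ and $g(v)$, and hence it
holds only for $x\in\{u,v\}$.

For systems $\Phi_1,\ldots,\Phi_{2\ell}\in\mathcal{Y}\cup\mathcal{N}$, where $\Phi_e$ is $H_ey=h_e$,
let $\Psi$ consist of $G_k$ and the equations
\[
H_ey_e=c_eh_e,\qquad y_e+y'_e=(c_e,\ldots,c_e)\qquad\mbox{for $e=1,\ldots,2\ell$,}
\]
in new variables $y_e,y'_e\in\bbb^r$. After padding to $n$ variables, $\Psi$ is small. If $c_e=0$
then $y_e=y'_e=0$. If $c_e=1$ then $y_e$ solves $\Phi_e$ and determines $y'_e$. So $\Psi$ has exactly
one solution $\xi_u$ with $z=g(u)$ if all $\Phi_e$ with $e\in F_u$ lie in $\mathcal{Y}$, and none
otherwise. The vector $\xi_u$ does not depend on the systems $\Phi_e$ with $e\notin F_u$.

We now apply a hybrid argument. Let $\mu$ and $\nu$ be arbitrary probability distributions on
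$\mathcal{Y}$ and $\mathcal{N}$. For $0\le i\le2\ell$, experiment $i$ picks $u$ and $v$ independently
and uniformly from $\{0,\ldots,2^k-1\}$. It then draws the systems $\Phi_e$ independently, from $\mu$
if $e\in F_u\cup F_v$ or $e\le i$, and from $\nu$ otherwise. Let $\varphi=T(\Psi)$, and let $\pi_i$ be
the probability of the event
\begin{equation}
\label{eq:event}
u\ne v\quad\mbox{and}\quad\varphi(\xi_u)=\varphi(\xi_v).
\end{equation}
In experiment $0$ the only solutions of $\Psi$ are $\xi_u$ and $\xi_v$, and hence $\pi_0=0$. In
experiment $2\ell$ all systems are drawn from $\mu$. The map $x\mapsto\varphi(\xi_x)$ is then defined
for all $x$ and is independent of $(u,v)$, so that $\pi_{2\ell}\ge1/K-2^{-k}\ge1/(2K)$. Therefore some
$i$ satisfies $\pi_i-\pi_{i-1}\ge\theta$, where $\theta=1/(4\ell K)$.

By averaging, we can fix $u$, $v$ and all $\Phi_e$ with $e\ne i$ so that the difference remains at
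least $\theta$. Then $i\notin F_u\cup F_v$, since otherwise the two experiments would coincide. So
$\xi_u$ and $\xi_v$ are fixed vectors. Consider the \emph{test} that inserts its input as $\Phi_i$,
runs $T$, and accepts if (\ref{eq:event}) holds. With the fixed data built in, this is a circuit whose
size is bounded by a polynomial in $r$ that does not depend on $\mu$ and $\nu$. Its acceptance
probability under $\mu$ exceeds that under $\nu$ by at least $\theta$.

Consider the finite zero-sum game in which one player chooses a test $D$, the other one chooses a
pair $(\Phi,\Phi')\in\mathcal{Y}\times\mathcal{N}$, and the first player receives $D(\Phi)-D(\Phi')$.
Taking for $\mu$ and $\nu$ the marginals of a mixed strategy of the second player, we see that the
value of the game is at least $\theta$. By the minimax theorem there is a distribution on tests under
which the acceptance probability of every member of $\mathcal{Y}$ exceeds that of every member of
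$\mathcal{N}$ by at least $\theta$. There are only $2^{r^{O(1)}}$ systems, and $1/\theta$ is
polynomial in $r$. By Hoeffding's inequality, some sample of polynomially many tests approximates all
these acceptance probabilities within $\theta/3$. Comparing the number of accepting tests with a
threshold then separates $\mathcal{Y}$ from $\mathcal{N}$.

For a 3-SAT formula, choose $w$ by Proposition~\ref{pr:MVV} and apply this circuit to all systems
$\Phi_{w,t}$ of Section~\ref{sec:lin}, padded to a common number of variables. If the formula is
unsatisfiable, all of them are rejected. Otherwise one of them is accepted with probability at least
$1/2$. Repeating this and fixing the random choices as in Adleman \cite{Adl} gives circuits of
polynomial size for 3-SAT.

\begin{theorem}
\label{th:nonlin}
If one of the classes (a)--(d) has a general tie-breaker, then NP$\,\subseteq\,$P/poly. In
particular, this follows from any polynomial time algorithm that turns every symmetric
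$\{-1,0,1\}$-matrix $A$ into an integer matrix $A'$ of the same dimension with polynomially bounded
entries, such that $x^TA'x$ has a unique minimizer in $\bbb^n$ and this minimizer is optimal for $A$.
\qed
\end{theorem}

For 0-1 programming the conclusion is that, under the stated hypotheses, an efficient preprocessing
step on the given variables cannot guarantee both a unique optimum and small coefficients. One has to
accept long numbers or a risk of failure, and for linear perturbations a look at the instance saves
little of either. We do not know whether the factor $\log^2n$ in Theorem~\ref{th:rand} can be removed,
or whether the matrix transformation in Theorem~\ref{th:nonlin} would already imply P$=$NP.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
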